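# Householder elimination can be exponentially unstable on well-conditioned equality constrained least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equality constrained least squares problem $\min_{Bx=d}\|b-Ax\|_2$ can be solved by the Björck–Golub elimination method (EG) or by Householder QR factorization with infinitely weighted constraints (EH). Cox and Higham proved the same row-wise backward error bound for both, in terms of growth factors. We show that these factors can differ exponentially, in one direction only. With $p$ constraints, column pivoting, and exact arithmetic, the growth in a row under EG is at most $p$ times that under EH. The largest ratio in the other direction is of exact order $2^{p/2}$ with row sorting and $\lambda_*^p$ with row pivoting, where $\lambda_*\approx1.203$ is an explicit algebraic number.

The growth causes real errors. For any smaller base $\lambda>1$ we construct problems in which $[B^T\ A^T]^T$ has condition number at most $1.1$ and EH has relative error at least a constant times $\min(1,\lambda^pu)$, while EG has error $O(p^{5/2}u)$. Here each operation is rounded to nearest with unit roundoff $u$, and $p$ runs over an arithmetic progression with $p^4u$ small. The lower bound also holds for ordinary Householder QR factorization with the same interchange strategies, when the constraints are weighted by a sufficiently large power of 2.

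**Key words.** constrained least squares problem, weighted least squares problem, Householder QR factorization, growth factor, lower bound, row pivoting, row sorting

**AMS subject classifications.** 65F20, 65G50

## 1. Introduction

We study the equality constrained least squares (LSE) problem

$$\min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n}.\tag{1.1}$$

Write

$$C=\begin{bmatrix}B\\A\end{bmatrix},\qquad f=\begin{bmatrix}d\\b\end{bmatrix},$$

and suppose that $B$ has rank $p$ and $C$ has rank $n$. The *EG method* of Björck and Golub [4] computes a Householder QR factorization of $B$ with column pivoting. It uses the trapezoidal factor $[R_1\ R_2]$ to remove $p$ columns of $A$ by Gaussian elimination (Stage I). It then solves the remaining unconstrained problem by Householder QR factorization (Stage II).

A second method comes from applying Householder QR factorization with column pivoting to

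$$\min_x\left\|\begin{bmatrix}\mu d\\b\end{bmatrix}-\begin{bmatrix}\mu B\\A\end{bmatrix}x\right\|_2\tag{1.2}$$

and letting $\mu\to\infty$ in the formulas. This is *Algorithm EH* of Cox and Higham [6]. Equivalent methods were obtained by Gulliksson and Wedin [8] and Reid [13].

The error analysis of these methods rests on the growth factor of a nonzero row $a^T$ of $C$,

$$\alpha=\max_k\|a^{(k)}\|_\infty/\|a\|_\infty,\tag{1.3}$$

where $a^{(k)}$ runs over the values the row takes during the reduction. Cox and Higham [6, Theorems 4.3 and 4.4] show that, for both methods, the relative backward error in a row of $C$ is at most $\alpha u$ times a polynomial in the dimensions. Here $u$ is the unit roundoff and $\alpha$ refers to the computed rows. For an unconstrained $m\times n$ problem, the bound $\alpha\le\sqrt m(1+\sqrt2)^{n-1}$ holds both with row pivoting (Powell and Reid [12]) and with the rows sorted by decreasing $\infty$-norm (Cox and Higham [5]). These results distinguish neither the two methods nor the two row strategies, and the experiments in [6] showed no appreciable difference.

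One source of exponential growth is familiar: column pivoting can leave $R_1^{-1}R_2$ large, as Kahan's matrix shows [11]. This affects both methods, and it cannot happen when $R_1$ is well conditioned. The role of the choice of eliminated variables is studied by Barlow and Handy [3] and Galligani and Zanni [7], and Stewart [14] compares weighting with elimination.

In this work we show that Algorithm EH has a second source of growth, which is present even for orthogonal constraints and which the EG method lacks. We determine its worst case to within a constant factor for both row strategies, and the two exponential rates are different. We then prove that it can destroy the computed solution of a nearly orthogonal problem. So for Algorithm EH the growth factor in [6] cannot be replaced by any polynomial in the dimensions and the condition numbers of $C$ and $R_1$.

The closest earlier construction that we know is due to He and Shao [9, Section 3.2 and Appendix A]. Householder QR factorization of a matrix with orthonormal columns is equivalent to an LU factorization with modified diagonal [1]. He and Shao show by example that the factor $U$ can be very ill conditioned, and that this harms a block orthogonalization method. We use their device of building a matrix by running Householder steps backward. Their example does not address row interchanges, extremal rates, or the LSE problem.

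## 2. A single stage of the two methods

Consider one step of Stage I, after any interchanges. Let $T$ be the active part of $B$, with $r$ rows, and let $c=Te_1$. Column pivoting ensures that no column of $T$ has 2-norm larger than $\sigma=\|c\|_2$. Row pivoting, if used, ensures that $|c_1|=\|c\|_\infty$. Throughout, a tie causes no interchange and $\operatorname{sign}(0)=1$. Put

$$s=\operatorname{sign}(c_1)\sigma,\qquad v=c+se_1,\qquad \beta=\frac1{sv_1},\qquad H=I-\beta vv^T.$$

Then $Hc=-se_1$, and the next active matrix $T'$ is $HT$ without its first row and column.

Let $a^T$ and $\tilde a^T$ be the active parts of a row of $A$ in Algorithm EH and the EG method, respectively. The first row of $HT$ is $-c^TT/s$, so the two updates are

$$a^T\leftarrow a^T-a_1\beta v^TT,\qquad \tilde a^T\leftarrow\tilde a^T-\tilde a_1c^TT/\sigma^2.\tag{2.1}$$

We call the entries of $\beta v^TT$ the *multipliers*. Both updates annihilate the first entry, and we denote what remains by $a'$ and $\tilde a'$. The right-hand side is treated as an extra column.

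Define

$$\ell=v(2{:}r)/v_1,\qquad E=[\,-\ell\quad I\,].$$

Since $\|\ell\|_2^2=(\sigma-|c_1|)/(\sigma+|c_1|)$, we have

$$\|\ell\|_2\le1,\qquad\|E\|_2\le\sqrt2.\tag{2.2}$$

The difference between the methods obeys a recurrence that can be written in two ways.

**Lemma 2.1.** *If $(a-\tilde a)^T=h^TT$, then $(a'-\tilde a')^T=h'^TT'$, where*

$$h'=(Hh)(2{:}r)+\frac{a_1}{s}\,\ell=Eh+\frac{\tilde a_1}{s}\,\ell.\tag{2.3}$$

*Proof.* Using $Hv=-v$ and $Hc=-se_1$, we write the difference of the updated rows as

$$(h-a_1\beta v+\tilde a_1c/\sigma^2)^TT=z^THT,\qquad z=Hh+a_1\beta v-(\tilde a_1/s)e_1.$$

Its first entry is zero, so $z_1=0$. As $\beta v(2{:}r)=\ell/s$, this gives the first formula. The second follows from $(Hh)(2{:}r)=h(2{:}r)-(v^Th)\ell/s$ and $v^Th=a_1-\tilde a_1+sh_1$. □

The first form propagates $h$ by an orthogonal matrix. The second propagates it by $E$, which can lengthen it. This asymmetry is the source of our results.

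## 3. Growth in exact arithmetic

In this section the arithmetic is exact, and both methods use the same interchanges. We attach an index $k$ to the quantities at step $k$, starting from $h_1=0$. After step $p$ the vector $h$ is empty, so the methods agree from then on. They also treat the rows of $B$ identically. It therefore suffices to compare the growth factors $\alpha^{\rm EH}$ and $\alpha^{\rm EG}$ of a row of $A$.

We first define the constant that governs row pivoting. Let

$$\zeta=\frac{t+t^2+\dots+t^6-1}{7},\qquad F(t)=7\zeta^2+\frac{t^{14}}{1-t^2}.$$

On $[0.831,0.8315]$ the function $F$ increases from $0.996\ldots$ to $1.002\ldots$, and

$$t^7<0.275<0.328<\zeta<0.3292<t^6.$$

From now on $t$ is the root of $F(t)=1$ in this interval, and

$$\lambda_*=1/t\approx1.203.$$

The nonincreasing sequence $\xi_j=\min(\zeta,t^j)$, $j\ge0$, equals $\zeta$ for $j\le6$ and $t^j$ thereafter. Hence

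$$\sum_{j\ge0}\xi_j^2=1,\qquad\sum_{j\ge1}(t^j-\xi_j)=1+\zeta,\qquad\sum_{j\ge1}t^j\xi_j=1+\zeta.\tag{3.1}$$

**Lemma 3.1.** *If $|c_1|=\|c\|_\infty$, then $\sum_{j\ge1}t^j|\ell(j)|\le1$.*

*Proof.* By (3.1) and the Cauchy–Schwarz inequality,

$$\sum_{j\ge1}t^j|c_{j+1}|\le(1+\zeta)|c_1|+\sum_{j\ge1}\xi_j|c_{j+1}|=|c_1|+\sum_{j\ge0}\xi_j|c_{j+1}|\le|c_1|+\sigma=|v_1|.\qquad\square$$

Define

$$K_p=1+\sum_{j=0}^{p-2}2^{j/2}.$$

**Theorem 3.2.** *With column pivoting and any row ordering, every nonzero row of $A$ satisfies*

$$\frac1p\le\frac{\alpha^{\rm EH}}{\alpha^{\rm EG}}\le K_p.$$

*With row pivoting the ratio is also at most $(\lambda_*^p-1)/(\lambda_*-1)$.*

*Proof.* We may assume that all interchanges were made in advance. Let $M$ and $\tilde M$ be the numerators of (1.3) for Algorithm EH and the EG method. Column pivoting gives $\sigma_1\ge\dots\ge\sigma_p$ and

$$\|a^{(k)}-\tilde a^{(k)}\|_\infty\le\sigma_k\|h_k\|_2.\tag{3.2}$$

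The first form of (2.3) gives $\|h_k\|_2\le\sum_{i<k}M/\sigma_i$. Thus (3.2) is at most $(k-1)M$, and so $\tilde M\le pM$.

For the upper bounds, fix $k\le p$ and write a column of $T_k$ as $\sigma_ky$, with $\|y\|_2\le1$. Define $w\in\mathbb R^p$ by

$$w(k{:}p)=y,\qquad w_i=-\ell_i^Tw(i+1{:}p),\quad i=k-1,\dots,1.\tag{3.3}$$

Then $w(i{:}p)=E_i^Tw(i+1{:}p)$, and the second form of (2.3) yields

$$w(i+1{:}p)^Th_{i+1}=w(i{:}p)^Th_i-\tilde a_1^{(i)}w_i/s_i.$$

The entry of $a^{(k)}-\tilde a^{(k)}$ in the chosen column is therefore

$$\sigma_ky^Th_k=-\sum_{i<k}\frac{\sigma_k}{s_i}\,\tilde a_1^{(i)}w_i,\tag{3.4}$$

which has modulus at most $\tilde M\sum_{i<k}|w_i|$. By (2.2), $|w_i|\le2^{(k-1-i)/2}$, and hence $M\le K_p\tilde M$.

With row pivoting we claim that $|w_i|\le\lambda_*^{p-i}$. This is clear for $i\ge k$. For $i<k$ it follows by downward induction, since Lemma 3.1 gives

$$|w_i|\le\lambda_*^{p-i}\sum_jt^j|\ell_i(j)|\le\lambda_*^{p-i}.$$

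Thus $M\le(1+\lambda_*+\dots+\lambda_*^{p-1})\tilde M$. □

To show that the upper bounds are sharp, we prescribe the pivot columns. Take unit vectors $c^{(k)}\in\mathbb R^{p-k+1}$, $k=1{:}p-1$, with nonnegative first entries, and let $H_k$ be their Householder matrices. Define

$$T_p=[1],\qquad T_k=H_k\operatorname{diag}(-1,T_{k+1}).\tag{3.5}$$

Then $Q=T_1$ is orthogonal with determinant 1. Its Householder QR factorization has active matrices $T_k$ and pivot columns $c^{(k)}$. We associate with $Q$ the vector $w$ given by (3.3) with $k=p$ and $y=1$.

**Theorem 3.3.** *For each $p\ge4$ and each of the following cases there is a problem with $m=1$ and $n=p+1$ for which, with column pivoting, $\alpha^{\rm EG}=1$ and*

(a) *without row interchanges, $BB^T=I$ and $\alpha^{\rm EH}=K_p$;*

(b) *with row sorting, $\kappa_2(B)\le\sqrt2$ and $\alpha^{\rm EH}\ge K_p/\sqrt2$;*

(c) *with row pivoting, $BB^T=I$ and $\alpha^{\rm EH}\ge\lambda_*^{p-1}$.*

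*Proof.* Take

$$B=[\,Q\Omega\quad0\,],\qquad A=[\,1\ \cdots\ 1\ \ {-1}\ \ 1\,],$$

where $\Omega=\operatorname{diag}(\omega_i)$ has positive nonincreasing diagonal. Column pivoting makes no interchanges, and $s_i=\omega_i$. Since $R_1$ is diagonal and $R_2=0$, we have $\alpha^{\rm EG}=1$. In each case below $w\ge0$, so (3.4), applied to column $p$ with $k=p$, gives

$$\alpha^{\rm EH}\ge\sum_{i=1}^p(\omega_p/\omega_i)w_i\ge\|w\|_1/\kappa_2(\Omega).$$

(a) Take $\Omega=I$. For $k=p-1,\dots,1$ choose

$$c^{(k)}=\begin{bmatrix}0\\-w(k+1{:}p)/\|w(k+1{:}p)\|_2\end{bmatrix}.$$

Then $w_k=\|w(k+1{:}p)\|_2$. Hence $w=[2^{(p-2)/2},\dots,\sqrt2,1,1]^T$ and $\|w\|_1=K_p$. Theorem 3.2 gives equality.

(b) Induction in (3.5) shows that the matrix of part (a) is

$$Q=\left(I-2\frac{ww^T}{w^Tw}\right)\operatorname{diag}(1,\dots,1,-1).$$

We have $q_{11}=0$, $q_{22}=1/2$, and $|q_{12}|=|q_{21}|=1/\sqrt2$. The other off-diagonal entries have modulus at most $1/2$, and $3/4=|q_{33}|\le\dots\le|q_{pp}|<1$. Take $\omega_1=\omega_2=\sqrt2$ and $\omega_i=1/|q_{ii}|$ for $i\ge3$. Then $\kappa_2(\Omega)\le\sqrt2$. Every row of $B$ has $\infty$-norm 1, so the rows are sorted.

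(c) Take $\Omega=I$, and let $c^{(k)}$ be the unit vector in the direction of $[\xi_0,-\xi_1,\dots,-\xi_{p-k}]^T$. Row pivoting makes no interchanges, and $-\ell_k(j)\ge\xi_j/(1+\zeta)$.

Put $\pi_j=t^j\xi_j/(1+\zeta)$. Then $\sum_{j\ge1}\pi_j=1$ by (3.1), and $\pi_j\ge(1-t)\sum_{i\ge j}\pi_i$ because $\xi_j$ is nonincreasing. The numbers $y_j=t^jw_{p-j}$ satisfy $y_0=1$ and, by induction,

$$y_j\ge\sum_{i=1}^j\pi_iy_{j-i}\ge(1-t)\sum_{i=1}^{j-1}\pi_i+\pi_j\ge1-t.$$

Hence $\|w\|_1\ge1+(1-t)\sum_{j=1}^{p-1}\lambda_*^j=\lambda_*^{p-1}$. □

The exponential ratio depends on how the pivot row is chosen. It disappears under a randomized rule that, like row pivoting, inspects only the pivot column.

**Theorem 3.4.** *Use column pivoting, with ties resolved by column index. At each step of Stage I choose active row $i$ of $B$ as pivot row with probability proportional to $|c_i|(\sigma+|c_i|)$. Then, for each nonzero row of $A$ and each $\chi>1$,*

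$$\Pr\left(\alpha^{\rm EH}\ge\chi p\,\alpha^{\rm EG}\right)\le1/\chi.$$

*Proof.* The column order, the $\sigma_k$, and the $\tilde a^{(k)}$ do not depend on the row order, so they are not random. If row $i$ is chosen then, in the ordering before the interchange, $v=c+\operatorname{sign}(c_i)\sigma e_i$ and $\|v\|_2^2=2\sigma|v_i|$. Expansion gives

$$\|Eh\|_2^2=\|h-(h_i/v_i)v\|_2^2=\|h\|_2^2-2(c^Th)h_i/v_i.$$

The probability of this choice is proportional to $c_iv_i$. The expected change in the squared norm is thus a negative multiple of $(c^Th)^2$, and so the expected value of $\|Eh\|_2$ is at most $\|h\|_2$.

By (2.3),

$$Y_k=\sigma_k\|h_k\|_2+(p-k+1)\tilde M,\qquad k=1{:}p,$$

is a nonnegative supermartingale with $Y_1=p\tilde M$. By (3.2), $\|a^{(k)}\|_\infty\le Y_k$. Ville's inequality, $\Pr(\max_kY_k\ge\chi Y_1)\le1/\chi$, completes the proof. □

## 4. Numerical stability

Growth in exact arithmetic does not by itself prove instability. Rounding errors might change the pivots and stop the growth, or they might prove harmless. We now construct problems for which neither happens.

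We assume binary floating point arithmetic without overflow or underflow, in which each operation is separately rounded to nearest. Sums are accumulated in a fixed but arbitrary order, the order for Algorithm EH being that for (1.2) with the terms from $A$ omitted. Column norms are recomputed at each step, multipliers are formed before they are applied, and annihilated entries are set to zero. A breakdown counts as an infinite error.

We use two facts. First, for floating point numbers $y$ and $z$,

$$fl(y+z)=y\quad\text{if }|z|<u|y|/2.\tag{4.1}$$

Second [10, Lemma 19.3 and Theorem 19.4], the matrix computed by $k\le p$ Householder steps on a matrix $X$ with $p$ rows is

$$P_k\cdots P_1(X+\Delta X),\qquad\|\Delta X(:,j)\|_2=O(p^2u)\|X(:,j)\|_2,\tag{4.2}$$

where $P_i$ is the exact Householder matrix for the computed $i$th pivot column.

**Theorem 4.1.** *Use column pivoting, together with either row sorting and $1<\lambda<\sqrt2$, or row pivoting and $1<\lambda<\lambda_*$. There exist an integer $L\ge1$ and a constant $\gamma>0$, depending only on these choices, with the following property. For every $p=NL+1$ with $N\ge1$ and $p^4u\le\gamma$, there are floating point data $C$, $f_+$, $f_-$ with $m=p$, $n=2p$, and $\kappa_2(C)\le1.1$ such that the following hold.*

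(a) *For at least one of the right-hand sides $f_\pm$, Algorithm EH gives*

$$\frac{\|x-\hat x\|_2}{\|x\|_2}\ge\frac12\min(1,\gamma\lambda^pu).$$

(b) *For every sufficiently large power of two $\mu$, the same is true of Householder QR factorization applied to* (1.2).

(c) *For both right-hand sides, the EG method has relative error $O(p^{5/2}u)$.*

Since $C$ is square, (1.1) and (1.2) have the same solution $x=C^{-1}f$.

*Proof.* We chain together copies of one orthogonal block, with consecutive copies sharing a single row. Orthogonality determines that row up to sign, which stops errors in the reduction of $B$ from being amplified along the chain.

*The matrix.* For order $L+1$, the constructions in Theorem 3.3(a) and (c) give $w_1=2^{(L-1)/2}$ and $w_1\ge(1-t)\lambda_*^L$, respectively. Use the first for row sorting and the second for row pivoting, and fix $L$ so that $w_1>\lambda^L$.

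Increase the first entry of each $c^{(k)}$ slightly and renormalize, keeping $w_1>\lambda^L$. These first entries are now positive, and in the case of row pivoting they are strictly largest in modulus. Call the resulting matrix (3.5) $Z$. Its first column has no zero entry, so $\max|z_{ij}|<1$.

Define orthogonal matrices $Q_j$, of order $jL+1$ and determinant 1, by $Q_0=[1]$ and

$$Q_j=\begin{bmatrix}Z&0\\0&I\end{bmatrix}\begin{bmatrix}I_L&0\\0&Q_{j-1}\end{bmatrix}=\begin{bmatrix}Z(:,1{:}L)&Z(:,L+1)\,Q_{j-1}(1,:)\\0&Q_{j-1}(2{:}\mathrm{end},:)\end{bmatrix}.\tag{4.3}$$

Starting from $Q_j$, the first $L$ exact Householder steps are those for $Z$, and they leave the active matrix $Q_{j-1}$. By Lemma 2.1 with $\tilde a=0$, together with (3.3), Algorithm EH meanwhile maps a row $g^TQ_j$ to $(\Phi g)^TQ_{j-1}$, where

$$\Phi g=\begin{bmatrix}w^Tg(1{:}L+1)\\g(L+2{:}\mathrm{end})\end{bmatrix}.\tag{4.4}$$

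Put $Q=Q_N$ and

$$C=fl\left(\begin{bmatrix}Q&I\\Q&-I\end{bmatrix}\operatorname{diag}(\omega_j)\right),\qquad\omega_j=1-j\epsilon/n,$$

where each entry is rounded once. The constant $\epsilon>0$ is chosen sufficiently small in terms of $Z$ and $\lambda$. We take $\gamma\le\epsilon^2$, so that $\theta:=p^{5/2}u\le\epsilon^2/p$. Below, $O(\cdot)$ refers to the 2-norm, with constants depending only on $Z$.

The unscaled block matrix is $\sqrt2$ times an orthogonal matrix, so $\kappa_2(C)\le1.1$. By (4.3), $\max|q_{ij}|\le\max|z_{ij}|<1$. Row $i$ of $B$, and of $A$, therefore has $\infty$-norm $fl(\omega_{p+i})$, and sorting changes nothing.

*The computed reduction of $B$.* Suppose that no interchange has occurred before step $k\le p$. By (4.2), the first $k$ columns of the computed $B$ have smallest singular value at least $\omega_k-O(\theta)$. This is a lower bound for the norm of the active part of column $k$. Each later column has norm at most $\omega_{k+1}+O(\theta)$. Since $\omega_k-\omega_{k+1}=\epsilon/(2p)$, column $k$ wins the comparison strictly.

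Let $\hat T_j$ be the computed submatrix in rows and columns $jL+1{:}p$ after $jL$ steps. We claim that, for $j=0{:}N$,

1. these steps make no interchanges and produce negative diagonal entries;
2. they leave rows $jL+2{:}p$ unchanged;
3. $\hat T_j=Q_{N-j}+O(\epsilon)$, with an absolute constant.

This is clear for $j=0$. Suppose it holds for $j-1$. Near an orthogonal matrix with positive $(1,1)$ entry, $HT$ and $\beta v^TT$ are Lipschitz functions of $T$, with constants independent of the dimension. One step also commits rounding errors of size $O(\theta)$. During the next $L$ steps, the active matrices and multipliers in the first $p$ columns therefore stay within $O(\epsilon)$ of those for $Q_{N-j+1}$.

All sign and row pivoting decisions for $Z$ are strict, so they are unchanged. This proves assertion 1. Assertion 2 follows from the zero block in (4.3), which is stored exactly.

To prove assertion 3 without letting the constant grow, we argue afresh. Let $G$ consist of the first $p$ columns of the computed $B$ after $jL$ steps. By (4.2), $G=WQ+O(\epsilon)$, where $W$ is a product of $jL$ reflections. Also $G$ is block upper triangular, with $jL$ negative diagonal entries followed by the block $\hat T_j$. Considering $GG^T$ and the sign of $\det G$, we obtain

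$$\hat T_j\hat T_j^T=I+O(\epsilon),\qquad\det\hat T_j>0.$$

By assertion 2, the rows of $\hat T_j$ after the first are original data. Hence $X=\hat T_jQ_{N-j}^T$ satisfies $X(2{:}\mathrm{end},:)=[\,0\ \ I\,]+O(\epsilon)$. Together with $XX^T=I+O(\epsilon)$, this forces $X=\operatorname{diag}(\pm1,I)+O(\epsilon)$. The sign is positive because $\det X>0$. The constants in this argument are absolute, so the claim is proved.

*The computed growth.* After $jL$ steps, write the computed entries of the first row of $A$ in columns $jL+1{:}p$ as $g_j^TQ_{N-j}$. The multipliers are accurate to $O(\epsilon)$, so

$$g_0=e_1+O(\epsilon),\qquad g_{j+1}=\Phi g_j+O(\epsilon)\|g_j\|_2.$$

Suppose that

$$\|g_j(2{:}\mathrm{end})\|_2\le\sqrt\epsilon\,|g_j(1)|,\tag{4.5}$$

as is true for $j=0$. For small $\epsilon$, (4.4) gives

$$|g_{j+1}(1)|\ge\bigl(w_1-O(\sqrt\epsilon)\bigr)|g_j(1)|\ge\lambda^L|g_j(1)|,$$

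$$\|g_{j+1}(2{:}\mathrm{end})\|_2\le\bigl(\sqrt\epsilon+O(\epsilon)\bigr)|g_j(1)|\le\sqrt\epsilon\,|g_{j+1}(1)|.$$

Thus (4.5) persists. At step $k_*=(N-1)L+1$, the entry to be eliminated from this row has modulus

$$|g_{N-1}^TZe_1|\ge\tfrac14z_{11}\lambda^{(N-1)L}.\tag{4.6}$$

*The right-hand sides.* For part (b) we need a vector $d_0$, supported in positions $1{:}k_*$, whose first $k_*-1$ computed multipliers are all nonzero. Let $v_k\in\mathbb R^p$ be the Householder vector of $P_k$. For $k<k_*$ the unit vector $q_k=P_1\cdots P_{k-1}v_k/\|v_k\|_2$ has the required support. The computed $k$th multiplier for a right-hand side $y$ is

$$\frac2{\|v_k\|_2}\left(q_k^Ty+O(p^2u)\|y\|_2\right).$$

Following Bang [2], choose the signs in $y=\sum_{k<k_*}\pm q_k$ to maximize $\|y\|_2$. Reversing one sign cannot increase the norm, so $|q_k^Ty|\ge1$ for every $k$. Since $\|y\|_2\le p$ and $p^3u\le\epsilon^2$, we may take $d_0=fl(y)$.

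Let $d=e_p+\nu d_0$, where $\nu$ is a small power of 2. The first $k_*-1$ computed multipliers for $d$ are exactly $\nu$ times those for $d_0$. For small $\nu$, the multiplier at step $k_*$ is

$$z_{L+1,1}/(1+z_{11})+O(\epsilon),$$

which is bounded away from zero.

Let $\tau_k$ be the rounded product subtracted from the first entry of $b$ at step $k$. It does not depend on $b$. By (4.6), after reducing $\gamma$ if necessary, we have $|\tau_{k_*}|\ge8\gamma\lambda^p$. Let $\delta$ be the least power of 2 that is at least $\min(1,\gamma\lambda^pu)$. For small enough $\nu$ we then have $\|d\|_2^2\le2$ and

$$|\tau_k|<u\delta/2\quad(k<k_*),\qquad\delta<u|\tau_{k_*}|/2.\tag{4.7}$$

Define $f_\pm$ by this $d$ and $b=\pm\delta e_1$.

*Proof of* (a). By (4.1) and (4.7), the first entry of $b$ remains $\pm\delta$ until step $k_*$. It then becomes $-\tau_{k_*}$ for either sign. From that point the two computations have identical data, so they return the same $\hat x$.

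The residuals $f_\pm-C\hat x$ differ by $2\delta e_{p+1}$, so one of them has norm at least $\delta$. For that right-hand side,

$$\frac{\|x-\hat x\|_2}{\|x\|_2}\ge\frac{\delta}{\kappa_2(C)\|f_\pm\|_2}\ge\frac{\delta}{1.1\sqrt3}>\frac\delta2.$$

*Proof of* (b). Scaling by a power of 2 commutes with rounding, so we may divide the weighted rows by $\mu$ throughout. The first $k_*$ steps then become those of Algorithm EH, with two changes. Sums of squares and inner products contain extra terms from $A$, multiplied by $\mu^{-2}$. The rows of $A$ also enter the row comparisons, multiplied by $\mu^{-1}$.

Rounded operations are continuous on the set of floating point numbers, away from division by zero. Indeed, nonzero floating point numbers are isolated, and continuity at zero follows from (4.1) and the relative error bound for rounding. Moreover, all decisions in these steps are strict in the limit. By induction over the operations, each computed quantity tends to its value in Algorithm EH as $\mu\to\infty$, and eventually equals that value if it is nonzero.

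In particular, for large $\mu$ the first $k_*$ multipliers for $f_+$ and $f_-$ coincide, and (4.7) holds. The argument for (a) now applies unchanged.

*Proof of* (c). The EG method reduces $[B\ d]$ to $[\hat R_1\ \hat R_2\ \hat d]$ without interchanges. By (4.2), the backward error is $O(\theta)$ and $\|\hat R_1^{-1}\|_2\le2$. The standard analysis of Gaussian elimination [10, Section 9.3] gives

$$[A\ \ b]+\Delta=\hat Y[\hat R_1\ \ \hat R_2\ \ \hat d]+[0\ \ \hat S\ \ \hat b],$$

$$|\Delta|\le O(pu)\left(|\hat Y|\,\bigl|[\hat R_1\ \ \hat R_2\ \ \hat d]\bigr|+\bigl|[0\ \ \hat S\ \ \hat b]\bigr|\right).$$

The first block column shows that $\hat Y=O(1)$. The others then give $[\hat S\ \hat b]=O(1)$, and hence $\Delta=O(p^2u)$. Stage II and back substitution [10, Theorem 8.5] contribute further backward errors of size $O(\theta)$. Thus $(C+O(\theta))\hat x=f+O(\theta)$. The result follows from $\kappa_2(C)\le1.1$ and $\|f\|_2\ge1$. □

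The backward error is large as well. If $\hat x$ solves an LSE problem obtained by normwise relative perturbations of size $\eta\le1/6$ in $C$ and $f$, then its relative error is at most $2.2\eta/(1-1.1\eta)\le3\eta$. In parts (a) and (b), the normwise backward error is therefore at least $\min(1,\gamma\lambda^pu)/6$.

## 5. A numerical example

The constants in Theorem 4.1 are not explicit. For row sorting we give an example, with the smaller growth rate $2^{1/5}$, that fails in IEEE arithmetic at a modest size. The results below are derived by following the computation by hand, with the conventions of sections 2 and 4.

Let

$$Z=\frac14\begin{bmatrix}0&-2&-2&-2&-2&0\\0&0&0&0&0&4\\-2&-3&1&1&1&0\\-2&1&-3&1&1&0\\-2&1&1&-3&1&0\\-2&1&1&1&-3&0\end{bmatrix}.$$

Form $Q=Q_N$ by (4.3), with $L=5$ and $p=5N+1$, and take

$$C=\begin{bmatrix}Q&I\\Q&-I\end{bmatrix},\qquad d=e_{p-4},\qquad b=\pm e_1.$$

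Then $C^TC=2I$. Each row of $C$ has $\infty$-norm 1 and at most six nonzero entries, all multiples of $1/4$. The two solutions $x_\pm=C^Tf_\pm/2$ are orthonormal.

Each group of five steps acts on six rows of $B$. Its first Householder vector is $[1,0,-\frac12,-\frac12,-\frac12,-\frac12]^T$, with $\beta=1$, and this step maps $Z$ to

$$[\,-e_1\ \ {-e_3}\ \ {-e_4}\ \ {-e_5}\ \ {-e_6}\ \ e_2\,].$$

The next four vectors are $e_i-e_{i+1}$, $i=2{:}5$. They move the second row, unchanged, to the sixth position, where it becomes the first row of the next group. All quantities in these updates are small multiples of $1/16$, so $B$ is reduced exactly. Each pivot column has computed norm 1 and no other column has a larger one, so there are no interchanges.

At the start of group $j+1$, the active part of the first row of $A$, within the first $p$ columns, is

$$2^j\,[\,0,-\tfrac12,-\tfrac12,-\tfrac12,-\tfrac12,0,\dots,0\,].$$

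The first step leaves it unchanged. Each of the next four removes one nonzero entry and adds $2^{j-1}$ times the row being moved. These operations are exact, and they produce $2^{j+1}$ times the first row of the next group.

The multiplier for the right-hand side is zero until step $p-4$, the second step of the last group, when it is 1. At that step the first entry of $b$ becomes $fl(\pm1+2^{N-2})$. By (4.1), this equals $2^{N-2}$ for both signs when $2^{N-3}u>1$. Algorithm EH then produces the same output for the two problems. Since $\|x_+-x_-\|_2=\sqrt2$, one of the relative errors is at least $1/\sqrt2$.

In the EG method, $R_1=-I$, $R_2=-Q^T$, and the Schur complement is $-2I$. Every intermediate quantity in the elimination, in Stage II, and in the substitution is a small multiple of $1/16$. The computed solution is therefore exact. Table 5.1 summarizes the outcome.

**Table 5.1.** *The larger of the two relative errors, with row sorting and column pivoting.*

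| Precision | $u$ | $N$ | $p$ | $\kappa_2(C)$ | Algorithm EH | EG method |
|---|---|---|---|---|---|---|
| single | $2^{-24}$ | 28 | 141 | 1 | $\ge0.707$ | 0 |
| double | $2^{-53}$ | 57 | 286 | 1 | $\ge0.707$ | 0 |

## 6. Concluding remarks

Cox and Higham [6] close by asking which of the two methods is preferable, and find nothing in their stability results to separate them. In terms of worst-case growth, the answer is the EG method. Its growth factors never exceed those of Algorithm EH by more than a factor $p$, whereas the reverse ratio reaches order $2^{p/2}$ with row sorting and $\lambda_*^p$ with row pivoting. The experiments in [6] could not have shown a large gap, since they used $p=6$ and $K_6<13$.

Keeping $R_1^{-1}R_2$ small does not protect Algorithm EH, since this matrix is zero in Theorem 3.3 and orthogonal in section 5. Triangularizing $B$ first removes the extra growth, because it turns Algorithm EH into the EG method.

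Our examples are specially constructed and say nothing about typical problems. We do not know whether the factor $p$ in Theorem 3.2 is necessary. Theorem 3.4 controls exact growth in the rows of $A$ only, and we have not given a rounding error analysis of the randomized rule.
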